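# Sharp Guarantees for Timestep Splitting on Metric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion on a metric graph moves along one-dimensional edges and chooses among them at the vertices. Dwaraknath and Ying simulate it by splitting an Euler–Maruyama step whenever the step passes a vertex. They bound the number of splittings and show that the exit probabilities of a single step converge, but they do not prove convergence of the simulated process.

We determine the tail of the number of splittings, which is superexponential. We then prove that on a finite metric graph the scheme converges in total variation at rate $\sqrt{\Delta t}$, uniformly in time if the graph is compact. The rate is exact whenever some vertex has degree at least two. We also identify the leading error. The scheme turns each vertex into a semipermeable membrane, with resistance proportional to $-\zeta(1/2)\sqrt{\Delta t}$, and perturbs the jump probabilities by an explicit amount. This gives a formula for the bias of the associated sampler. Finally, for every integer $p\ge1$ we give a scheme of order $p$ in total variation that never makes more than $4p+5$ moves in a step.

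## 1 Introduction

Metric graphs model transport in thin branching media, such as blood vessels and dendrites. The stochastic calculus of diffusions on them is well developed (Freidlin & Sheu, 2000), but quantitative results on simulation are recent. Anagnostakis (2025) approximates general diffusions by walks on a spatial subdivision and obtains path-space Wasserstein rates up to any exponent below $1/2$ in the cell size. Basti et al. (2026) prove convergence in distribution for a lattice scheme on star graphs. On the line, weak rates for Euler-type schemes with an interface are due to Martinez & Talay (2012) and Frikha (2018).

The closest work is that of Dwaraknath & Ying (2025), whose timestep splitting scheme needs no mesh. Their main theorem concerns the number $M$ of vertex crossings in a step started at the center $v$ of a star:
$$
\mathbb P[M>k]\le e^{-(k-\gamma)^2/(4k)}\quad (k\ge\gamma),\qquad \gamma=\Delta t\,\max_e\frac{\mu_e^2(v)}{\sigma^2(v)}. \tag{1}
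$$
They also show that the law of the exit edge converges as $\Delta t\to0$. They leave non-asymptotic convergence rates and higher-order variants as open directions.

We sharpen both guarantees and address both directions. Convergence does not follow from the one-step results. The scheme detects only half of the visits to a vertex, so a step taken near a vertex has a total variation error of order one, however small $\Delta t$ is. We show that these errors cancel down to order $\sqrt{\Delta t}$, and we compute what remains.

Our analysis draws on several known ideas.

- The constant $-\zeta(1/2)/\sqrt{2\pi}$ is the classical correction for a discretely monitored absorbing boundary (Siegmund, 1979; Broadie et al., 1997; Gobet & Menozzi, 2010). Howison & Steinberg (2007) derive that correction by a boundary layer expansion.
- Diffusions with membranes are known as snapping out Brownian motions (Lejay, 2016). Bobrowski & Ratajczyk (2024) study their high-permeability limit on stars.
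- Our higher-order scheme adapts path-space rejection sampling (Beskos & Roberts, 2005), with the acceptance rule used by Chen et al. (2026). On the line, Étoré & Martinez (2011) and Papaspiliopoulos et al. (2015) give exact rejection samplers for skew points and discontinuous drifts.

### 1.1 Outline

Section 2 fixes the setting and quotes the results we use. Section 3 states the algorithms and theorems, and Section 4 works out examples. The theorems are proved in the appendix.

### 1.2 Contributions

- Theorem 2 replaces (1) by matching upper and lower bounds, in which the average inward drift takes the place of the largest drift. Corollary 1 gives the leading error of the exit probabilities.
- Theorem 3 proves total variation convergence of the scheme on general graphs. It identifies the leading error and shows that the order is exactly $1/2$.
- Theorem 4 makes the bound uniform in time on compact graphs and computes the bias of the invariant law.
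- Theorem 5 gives schemes of every order with a deterministic bound on the number of splittings.

## 2 Background

We write $h=\Delta t$ and $\varepsilon=\sqrt h$. The $\mathcal N(0,s)$ density is $\phi_s$, and $\phi=\phi_1$ has distribution function $\Phi$. The variable $W$ is standard normal. We use $\|\cdot\|$ for the supremum norm and the associated operator norm. For Markov kernels, $\|Q-P\|$ is thus twice the largest total variation distance between $Q(x,\cdot)$ and $P(x,\cdot)$.

### 2.1 Metric Graphs

Let $\Gamma$ be a connected metric graph with vertex set $V$, finitely many edges and no self-loops. Edges may be semi-infinite. A *star* has one vertex and only semi-infinite edges. The set of edges at $v$ is $\mathcal E(v)$.

Near $v$ we parametrize each $e\in\mathcal E(v)$ by the distance from $v$. Thus $f_e(v)$ is the limit of $f$ along $e$, and derivatives $f_e'(v)$ and drifts $\mu_e(v)$ are measured **away from** $v$.

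### 2.2 Brownian Motions on Metric Graphs

Throughout, $\mu$ and $\sigma$ are $C^2$ on each closed edge and are bounded together with their first two derivatives. The function $\sigma$ is continuous on $\Gamma$, and $\inf\sigma>0$. The jump probabilities $b_{ve}$, $e\in\mathcal E(v)$, are positive and sum to one.

The target is the Feller diffusion with generator $\mathcal Lf=\frac12\sigma^2f''+\mu f'$ and the standard vertex conditions
$$
f_e(v)\text{ does not depend on }e,\qquad \sum_e b_{ve}f_e'(v)=0. \tag{2}
$$
Its semigroup on $C_0(\Gamma)$ is $P_t$. When $v$ is fixed, we write $b_e=b_{ve}$ and $\bar g=\sum_eb_eg_e$.

**Theorem 1** (Freidlin & Sheu, 2000). *On a star, the distance $x_t$ of the diffusion $X_t$ from $v$ satisfies $dx_t=\mu\,dt+\sigma\,dB_t+d\ell_t$. Here $B$ is a Brownian motion, and $\ell$ is continuous, nondecreasing and grows only at $v$. If $f$ is continuous and edgewise $C^2$, then*
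$$
df(X_t)=\mathcal Lf\,dt+\sigma f'\,dB_t+\Big(\sum_eb_ef_e'(v)\Big)d\ell_t .
$$

In the *Lamperti coordinate* $r=\int dx/\sigma$, the generator becomes $\frac12\partial_r^2+\beta\partial_r$ with $\beta=\mu/\sigma-\sigma'/2$. Conditions (2) are unchanged, because $\sigma$ is continuous.

### 2.3 Overshoot of the Gaussian Random Walk

Start a standard Gaussian random walk at $z\ge0$. Let $H(z)-z$ be its expected distance below $0$ when it first becomes negative. Conditioning on the first step gives $KH=H$, where
$$
Kg(z)=\int_0^\infty\phi(z-y)g(y)\,dy .
$$
Put $\rho=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$ and $\chi(z)=H(z)-z-\rho$. We use the classical facts
$$
H(0)=1/\sqrt2,\qquad |\chi(z)|\le Ce^{-cz}. \tag{3}
$$
For the two constants, see Siegmund (1979) and Chang & Peres (1997). The exponential rate follows from the renewal theorem for spread-out laws with an exponential moment (Asmussen, 2003, Section VII.2), applied to the ladder heights.

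## 3 Guarantees for the Timestep Splitting Scheme

We first write down the scheme of Dwaraknath and Ying on a general graph.

> **Algorithm 1 (one step from $x$).** Set $s=h$ and $M=0$, and repeat:
>
> 1. Draw a new $W$. If $x$ is inside an edge $e$, set $y(t)=x+\mu_e(x)t+\sigma_e(x)\sqrt t\,W$.
> 2. If $x$ is a vertex $v$, increase $M$ by one, draw $e\sim b_v$, and set $y(t)=\mu_e(v)t+\sigma(v)\sqrt t\,\xi$. Here $\xi=|W|$ in the *folded* variant and $\xi=W$ in the *signed* variant.
> 3. If $y(s)$ is inside $e$, return it.
> 4. Otherwise, move $x$ to the end of $e$ that $y(s)$ has passed. Subtract from $s$ the last time in $[0,s]$ at which $y$ is at that end.

The folded variant is their star graph algorithm, read as in their proofs: each pass draws an edge first and uses that edge's coefficients throughout. The signed variant corresponds to their general graph algorithm.

Both variants terminate almost surely, since a pass from a vertex with $W\in[1,2]$ either returns or uses a time bounded away from zero. Let $Q$ be the transition kernel of one step.

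**Theorem 2** (Sharp tail of the number of crossings). *Run the folded variant from the vertex of a star. Put $a_e=\max(-\mu_e(v),0)/\sigma(v)$ and $\gamma_*=h\bar a^2$, so that $\gamma_*\le\gamma$. For every integer $k\ge1$,*
$$
e^{-\gamma/2}\,\frac{(\gamma_*/2)^{k/2}}{(k/2)!}\ \le\ \mathbb P[M>k]\ \le\ \mathbb P\Big[\sum_{i=1}^kW_i^2\le\gamma_*\Big]\ \le\ \frac{(\gamma_*/2)^{k/2}}{(k/2)!},
$$
*where the $W_i$ are independent standard normals. The middle inequality is an equality if all $a_e$ are equal. On a general graph, from any starting point, the folded variant satisfies $\mathbb P[M>k]\le(Ch)^{k/2}/(k/2)!$.*

A chi-squared comparison, with $\gamma$ in place of $\gamma_*$, already occurs in the original proof of (1). Theorem 2 shows that for $\bar a>0$ the true tail is $k^{-k/2}e^{O(k)}$. It also shows that $\mathbb P[M>1]\le\alpha$ requires $h=O(\alpha^2)$ as $\alpha\to0$. The choice $h\asymp\alpha$ suggested in Theorem 3 of Dwaraknath & Ying (2025) is therefore not sufficient.

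**Corollary 1** (Error of the exit probabilities). *On a star, a folded step from the vertex ends on edge $e$ with probability*
$$
b_e\big(1+2\phi(0)(\bar a-a_e)\sqrt h\big)+O(\gamma),
$$
*with a universal implied constant.*

### 3.1 Convergence Rate and Leading Error

Let $\iota=1$ for the folded variant and $\iota=0$ for the signed one. Define
$$
m_{ve}=\frac{\mu_e(v)}{\sigma(v)},\qquad
\theta_{ve}=\rho\,m_{ve}-\frac{\iota\,m_{ve}^+}{2\sqrt2}+(\sqrt2-2\rho)\,\sigma_e'(v). \tag{4}
$$
Let $S_t^\varepsilon$ be the semigroup of $\mathcal L$ with the *membrane conditions*
$$
f_e(v)-\rho\,\sigma(v)\,\varepsilon f_e'(v)\text{ does not depend on }e,\qquad
\sum_eb_{ve}(1+\varepsilon\theta_{ve})f_e'(v)=0. \tag{5}
$$
Lemma 1 constructs $S^\varepsilon_t$ and shows that the limit
$$
D_tf=\lim_{\varepsilon\to0}\frac{S_t^\varepsilon f-P_tf}{\varepsilon}
$$
exists. Our main result says that the scheme follows $S^\varepsilon_t$ up to an error $o(\sqrt h)$.

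**Theorem 3** (Exact order of convergence). *The following hold for both variants.*

*(a) For every $T>0$ there is $C$ such that, for all sufficiently small $h$,*
$$
\|Q^n-P_{nh}\|\le \frac C{\sqrt n},\qquad 1\le n\le T/h .
$$

*(b) Let $f\in C_0(\Gamma)$ and $x\notin V$. If $h\to0$ and $nh\to t>0$, then*
$$
Q^nf(x)-P_{nh}f(x)=\sqrt h\,D_tf(x)+o(\sqrt h).
$$

*(c) If some vertex has degree at least two, then $D_t\neq0$ for every $t>0$. Hence $\|Q^n-P_{nh}\|\asymp\sqrt h$ as $h\to0$ and $nh\to t$.*

Now let $\Gamma$ be compact, and let $\pi$ be the invariant density of the diffusion. By the stationary Fokker–Planck equation, the flux $F=\mu\pi-\frac12(\sigma^2\pi)'$ is constant on each edge. At each vertex, $\sum_eF_e(v)=0$ and $\pi_e(v)$ is proportional to $b_{ve}$. Set
$$
\Lambda(g)=\sum_{v}\sum_{e\in\mathcal E(v)}\Big(\tfrac12\sigma^2(v)\pi_e(v)\theta_{ve}-\rho\,\sigma(v)F_e(v)\Big)g_e'(v).
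$$

**Theorem 4** (Sampling error). *Let $\Gamma$ be compact and $h$ sufficiently small. Then*
$$
\|Q^n-P_{nh}\|\le C\big(n^{-1/2}+\sqrt h\big)\qquad\text{for all }n\ge1 .
$$
*The kernel $Q$ has a unique invariant law $\pi_h$, which is within $C\sqrt h$ of $\pi$ in total variation. If $f$ is continuous and $g$ solves $-\mathcal Lg=f-\pi(f)$ with conditions (2), then*
$$
\pi_h(f)-\pi(f)=\sqrt h\,\Lambda(g)+o(\sqrt h).
$$

The diffusion mixes exponentially fast, so $O(\alpha^{-2}\log(1/\alpha))$ steps give a sample within total variation distance $\alpha$ of $\pi$.

### 3.2 Extension to Arbitrary Order

To exceed order $1/2$, we detect every visit to a vertex and impose the drift by rejection. We work in the Lamperti coordinate.

Given $x$, let $v$ be the nearest end of its edge. Extend the edges at $v$ to a star, and extend $\beta$ edgewise as a $C^1$ function with $\beta$ and $\beta'$ bounded. Put $U_e(r)=\int_0^r\beta_e$ and $\kappa=\sum_eb_e\beta_e(v)$. Let $Z$ be the driftless process on this star, with local time $\ell$.

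A *move* of duration $s$ from $(e,r)$ is defined as follows. Draw $B\sim\mathcal N(0,s)$ and an independent standard exponential $E$, and set
$$
\Delta\ell=\Big(\tfrac12\big(\sqrt{B^2+2sE}-B\big)-r\Big)^+,\qquad r\leftarrow r+B+\Delta\ell .
$$
If $\Delta\ell>0$, redraw $e\sim b_v$.

The radial update is the exact step for reflected Brownian motion (Lépingle, 1995). Given a radial path that has hit zero, the edge of the current excursion has law $b_v$. A move therefore samples $(Z,\ell)$ exactly.

> **Algorithm 2 (one step from $x$, with parameters $0<\eta\le\frac14$ and $N\in\mathbb N$).** Repeat:
>
> 1. Draw $k\sim\mathrm{Poisson}(2\eta)$. If the values of $k$ drawn in this step total at least $N$, return $x$.
> 2. Draw $t_1,\dots,t_k$ independently and uniformly in $[0,h]$. Starting from $(x,0)$, use $k+1$ moves to sample $(Z,\ell)$ at these times and at $h$.
> 3. Let $\xi_i$ be $U(Z_h)-U(x)-\kappa\ell_h-\frac h2(\beta^2+\beta')(Z_{t_i})$, clipped to $[-\eta,\eta]$.
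> 4. With probability $\prod_{i\le k}\frac12(1+\xi_i/\eta)$, stop and return $Z_h$ (or $x$, if $Z_h\notin\Gamma$).

**Theorem 5** (Every order with boundedly many splittings). *A step of Algorithm 2 makes at most $2N-1$ moves, and at most $1+7\eta$ on average. For small $h$, its kernel $\widetilde Q$ satisfies*
$$
\|\widetilde Q-P_h\|\le Ce^{-c\eta^2/h}+6(4\eta)^N .
$$
*In particular, for an integer $p\ge1$ take $N=2p+3$ and $\eta=h^{(p+1)/(2p+3)}$. Then a step makes at most $4p+5$ moves, and*
$$
\|\widetilde Q^n-P_{nh}\|\le C_{p,T}\,h^p\qquad(nh\le T).
$$
*On a compact graph this holds for all $n$, with a constant independent of $T$.*

Alternatively, take $\eta=1/8$ and take $1/h$ and $N$ to be large multiples of $\log(T/\alpha)$. This gives accuracy $\alpha\le\frac12$ at time $T\ge1$ with $O(T\log(T/\alpha))$ moves on average.

## 4 Examples

**No drift.** Take a star with $\mu=0$ and $\sigma=1$. In the folded variant, a step from the vertex has $M=1$ and exact exit probabilities, so the one-step guarantees detect no error. However, the proof of Lemma 1 shows that the Laplace transform of $D_tf(e,x)$ is $2\rho\int_0^\infty e^{-\sqrt{2\lambda}(x+y)}(f_e-\bar f)(y)\,dy$. Hence
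$$
D_tf(e,x)=2\rho\int_0^\infty\frac{x+y}{t}\,\phi_t(x+y)\,(f_e-\bar f)(y)\,dy .
$$
To leading order, the total variation error from $(e,x)$ is therefore at least $2\rho(1-b_e)\phi_t(x)\sqrt h$. The particle is too likely to remain on its starting edge.

**Linear potential.** Take finite edges joined at one center $v$, with constant $\sigma$ and constant drifts $\mu_e<0$. This is a truncation of the first test problem of Dwaraknath and Ying. Here $F=0$, and $g'=0$ at the leaves. Integrating the Poisson equation along $e$ gives $\frac12\sigma^2\pi_e(v)g_e'(v)=\int_e(f-\pi(f))\,d\pi$. Theorem 4 becomes
$$
\pi_h(f)-\pi(f)=\frac{\rho\sqrt h}{\sigma}\operatorname{Cov}_\pi(\mu,f)+o(\sqrt h).
$$
The sampler overweights the edges with weak drift. Its total variation bias has exact order $\sqrt h$ unless all the drifts are equal.

**Quadratic potential.** On the same graph, suppose that the drifts vanish at $v$. Then $\theta_{ve}=0$, and the stationary bias is $o(\sqrt h)$ for each continuous $f$. The finite-time error still has exact order $\sqrt h$ if there are at least two edges.

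## 5 Conclusion, Limitations and Future Work

Timestep splitting has a superexponential tail for its number of crossings and converges with order exactly $1/2$. Its leading error is described by the vertex conditions (5). Any higher order can be reached with a bounded number of splittings.

We assume bounded coefficients, and we do not track how the constants depend on the graph. Algorithm 2 needs the Lamperti coordinate and evaluations of $U$ and $\beta'$, which Algorithm 1 does not. We have not benchmarked it. Natural next steps are unbounded drifts on infinite edges, and bounds that remain useful when some edges are shorter than $\sqrt h$.

## A Appendix: Proofs of Theorems

Constants $c,C>0$ may change from line to line. They may depend on the graph, the coefficients and $T$, but not on $h$.

### A.1 Number of Crossings and Exit Probabilities

*Proof of Theorem 2.* Let pass $i$ draw $(e_i,W_i)$, and put $\tau_i=W_i^2/a_{e_i}^2\in(0,\infty]$. With remaining time $s$, the pass fails to return exactly when $\tau_i\le s$, and it then uses time $\tau_i$. Hence
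$$
\{M>k\}=\{\tau_1+\dots+\tau_k\le h\}.
$$
Since $\Phi$ is concave on $[0,\infty)$,
$$
\mathbb P[\tau_i\le t]=\sum_eb_e\big(2\Phi(a_e\sqrt t)-1\big)\le2\Phi(\bar a\sqrt t)-1 .
$$
So $\tau_i$ stochastically dominates $W_i^2/\bar a^2$, with equality when all $a_e$ agree. This is the middle inequality.

The densities of $\tau_i$ and of $W_i^2/\bar a^2$ both lie between $\bar a\phi(0)t^{-1/2}e^{-\gamma t/(2h)}$ and $\bar a\phi(0)t^{-1/2}$. The outer inequalities now follow from the Dirichlet integral
$$
\int_{t_1+\dots+t_k\le h}\prod_i\phi(0)t_i^{-1/2}\,dt=\frac{(h/2)^{k/2}}{(k/2)!}.
$$

On a general graph, a failed pass from a vertex uses time at least $c\min\{W_i^2,(1+W_i^2)^{-1}\}$. The second term covers passes that reach the far end of the edge. This variable has density at most $Ct^{-1/2}$, so the same integral applies. ∎

*Proof of Corollary 1.* The first pass on edge $e$ fails with probability
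$$
q_e=2\Phi(a_e\sqrt h)-1=2\phi(0)a_e\sqrt h+O(\gamma).
$$
The exit probability differs from $b_e(1-q_e)+\bar qb_e$ by at most $\mathbb P[M>2]\le\gamma/2$. ∎

### A.2 The Membrane Semigroup

Let $\mathcal D$ be the set of edgewise smooth, compactly supported functions that are constant near each vertex. It is dense in $C_0(\Gamma)$.

**Lemma 1.** *For small $\varepsilon\ge0$, the operator $\mathcal L$ with conditions (5) generates an analytic semigroup $S^\varepsilon_t$ on $L^\infty(\Gamma)$, and $S^0_t=P_t$ on $C_0(\Gamma)$. Let $f\in C_0(\Gamma)$ and $u(t)=S_t^\varepsilon f$. Then $u(t)\to f$ uniformly as $t\to0$, and both $u(t)$ and $\mathcal Lu(t)$ satisfy (5). For $0<t\le T$,*
$$
\|\partial_x^iu(t)\|\le Ct^{-i/2}\|f\|\quad(i\le4),\qquad
\|\partial_x^i(u(t)-P_tf)\|\le C\varepsilon t^{-(i+1)/2}\|f\|\quad(i\le1). \tag{6}
$$
*If $f\in\mathcal D$, the derivatives up to order four are bounded uniformly in $\varepsilon$ and $t\in[0,T]$. Finally, $(u(t)-P_tf)/\varepsilon$ and its first derivative converge as $\varepsilon\to0$, uniformly in space and locally uniformly in $t>0$.*

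*Proof.* Use the Lamperti coordinate, and put $\tilde b_e=b_e(1+\varepsilon\theta_e)>0$. Let $|\arg\lambda|\le3\pi/4$ with $|\lambda|$ large, and let $k=\sqrt{2\lambda}$, so that $\operatorname{Re}k\ge c|k|$. Consider the problem
$$
(\lambda-\mathcal L)g=f,\qquad g_e(v)-\rho\varepsilon g_e'(v)-J_{ve}\text{ independent of }e,\qquad\sum_e\tilde b_eg_e'(v)=I_v .
$$
We claim that it has a unique edgewise $W^{2,\infty}$ solution, and that uniformly in $\varepsilon$,
$$
|\lambda|\,\|g\|+|k|\,\|g'\|\le C\big(\|f\|+|\lambda|\,|J|+|k|\,|I|\big). \tag{7}
$$

First let $\beta=0$. On each edge, a bounded solution is $k^{-1}e^{-k|\cdot|}*f_e$ plus one term $c_{ve}e^{-kr}$ for each end $v$, where $r$ is the distance from that end. The convolution obeys (7). Near $v$, write $g_e=\psi_e+c_{ve}e^{-kr}$. The conditions at $v$ become
$$
(1+\rho\varepsilon k)c_{ve}+\psi_e(v)-\rho\varepsilon\psi_e'(v)-J_{ve}\text{ independent of }e,\qquad
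k\sum_e\tilde b_ec_{ve}=\sum_e\tilde b_e\psi_e'(v)-I_v .
$$
The first condition fixes the differences of the $c_{ve}$, and the second fixes their weighted mean. Since $|1+\rho\varepsilon k|\ge\max(1,\rho\varepsilon|k|)$,
$$
\max_e|c_{ve}|\le C\max_e\big(|\psi_e(v)|+|\psi_e'(v)|/|k|+|J|+|I|/|k|\big).
$$
The exponentials from the far ends contribute $O(e^{-c|k|})\max_{v,e}|c_{ve}|$ to the right side. A contraction argument therefore proves the claim for large $|k|$. For general $\beta$, replace $f$ by $f+\beta g'$. By (7), this is again a contraction for large $|k|$.

Taking $I=J=0$ shows that the operators are sectorial, uniformly in $\varepsilon$. The Dunford integral defines $S_t^\varepsilon$, which maps into the domain of every power of the operator and satisfies $\|\mathcal L^jS_t^\varepsilon\|\le C_jt^{-j}$ (Lunardi, 1995, Chapter 2). At $\varepsilon=0$ the resolvent is that of $P_t$.

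On each edge we have the interpolation inequality $\|g'\|\le C(t^{-1/2}\|g\|+t^{1/2}\|\mathcal Lg\|)$ and the identity $g''=2\sigma^{-2}(\mathcal Lg-\mu g')$. Apply them to $u$ and $\mathcal Lu$, and differentiate the identity twice. This gives the first bound in (6).

If $f\in\mathcal D$, then $f$ and $\mathcal Lf$ satisfy (5) for every $\varepsilon$. Hence $\mathcal L^ju(t)=S_t^\varepsilon\mathcal L^jf$ for $j\le2$. This gives the uniform bounds and the continuity at $t=0$. The continuity extends to $C_0(\Gamma)$ by density.

Let $g^\varepsilon$ be the resolvent applied to $f$. Then $(g^\varepsilon-g^0)/\varepsilon$ solves the problem above with zero right side and with
$$
J_{ve}=\rho\,(g^0_e)'(v),\qquad I_v=-\sum_eb_e\theta_e(g_e^0)'(v).
$$
By (7), it is $O(\|f\|/|k|)$ and its derivative is $O(\|f\|)$. Subtract the solution with the same data at $\varepsilon=0$ and apply (7) again. For fixed $\lambda$, the difference is $O(\varepsilon)$ in $C^1$. The Dunford integral and dominated convergence give the remaining assertions. ∎

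### A.3 One Step Near a Vertex

Fix $\delta\in(0,1]$ smaller than a quarter of every edge length, and set
$$
w(x)=\exp\big(-c\min\{d(x,V),\delta\}/\varepsilon\big).
$$
Terms of relative size $O(e^{-c/\varepsilon})$ are called *negligible*. After decreasing $c$, they are absorbed by any error term $O(\varepsilon^iw)$.

Outside an event of negligible probability, a step moves the particle by less than $\delta/2$ and meets at most one vertex. Within distance $\delta$ of $v$, we may therefore compute on the star at $v$.

There we choose the unit of length so that $\sigma(v)=1$, measure time in units of $h$, and use the coordinate $z=x/\varepsilon$. The first pass from $(e,z)$, $z>0$, proposes
$$
Y=z+\varepsilon\tilde m+\tilde\sigma W,\qquad \tilde m=m_e+O(\varepsilon z),\qquad\tilde\sigma=1+\varepsilon\sigma_e'z+O(\varepsilon^2z^2),
$$
where $\sigma_e'=\sigma'_e(v)$. The quantities $\tilde m$, $\tilde\sigma$ and $1/\tilde\sigma$ are bounded, so
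$$
|\text{density of }Y\text{ at }y-\phi(y-z)|\le C\varepsilon(1+z)e^{-c(y-z)^2}. \tag{8}
$$

Let $X_1$ be the output of the step, and put $\mathsf Bg(e,z)=\mathbb E[g(X_1);Y<0]$. Let $\lambda_z$ be the sub-probability law of $1-z^2/W^2$ on $\{W<-z\}$. The variable $z^2/W^2$ has the law of the Brownian hitting time of $0$ from $z$. The reflection principle and direct integration give, respectively,
$$
\int2\phi_s(y)\,\lambda_z(ds)=\phi(z+y)\quad(y>0),\qquad
\int_0^\infty\lambda_z(ds)\,dz=\frac{\phi(0)\,ds}{2\sqrt{1-s}} . \tag{9}
$$
Define
$$
A_1(z)=\int s\,\mathbb EH'(\sqrt s|W|)\,\lambda_z(ds),\qquad A_2(z)=2\phi(0)H(0)\int\sqrt s\,\lambda_z(ds).
$$

Put $\tilde\chi(y)=H(y)1_{y>0}-y-\rho$ for $y\in\mathbb R$. The identity $KH=H$ says that $\chi=\phi*\tilde\chi$ on $[0,\infty)$. By (3), $\chi$ is therefore smooth, and each of its derivatives decays exponentially.

**Lemma 2.** *(a) If $|g_i(y)|\le e^{Ay}$ on every edge $i$, with $A$ fixed, then*
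$$
\mathsf Bg(e,z)=\int_0^\infty\phi(z+y)\,\bar g(y)\,dy+O(\varepsilon e^{-cz^2}).
$$
*(b) If $g_i=p_iH$ with $\bar p=0$ and $\max_i|p_i|\le1$, then*
$$
\mathsf Bg(e,z)=\varepsilon\sum_ib_ip_i\big(m_iA_1(z)+(m_i-\iota m_i^+)A_2(z)\big)+O(\varepsilon^2e^{-cz^2}).
$$

*Proof.* **The remaining time.** On $\{Y<0\}$, write the crossing time as $z^2/y^2$ with $y>0$. Then $-\tilde\sigma W=y+\varepsilon\tilde mz/y$. This relation is an increasing bijection from $y>\max(z,\varepsilon\tilde m)$ onto $-\tilde\sigma W>z+\varepsilon\tilde m$. On that range, $y$ has density
$$
\tilde\sigma^{-1}\Big(1-\frac{\varepsilon\tilde mz}{y^2}\Big)\,\phi\Big(\frac{y+\varepsilon\tilde mz/y}{\tilde\sigma}\Big).
$$
Since $z/y\le1$ and $\int_z^\infty zy^{-2}dy=1$, this differs from $\phi(y)1_{y>z}$ by $O(\varepsilon e^{-cz^2})$ in $L^1$. The law of the remaining time is thus within $O(\varepsilon e^{-cz^2})$ of $\lambda_z$ in total variation.

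**The loop.** Let $\Pi_s$ be the output law from the vertex with remaining time $s\le1$. A pass on edge $i$ proposes $Y_i=\varepsilon m_is+\sqrt s\,\xi$.

In the signed variant, passes with $\xi\le0$ and $Y_i\le0$ change nothing. We discard them, which amounts to conditioning each pass on an event of probability $\frac12+O(\varepsilon)$.

In both variants a pass now fails with probability $O(\varepsilon)$. Summing over passes gives $\sup_s\int e^{Ay}d\Pi_s\le C$. Comparing the density of a successful first pass with the half-normal density gives
$$
\Pi_sg=\int_0^\infty2\phi_s(y)\bar g(y)\,dy+O(\varepsilon),
$$
uniformly in $s$. Together with (9), this proves (a).

In case (b) we have $\bar g=0$, so $\sup_s|\Pi_sg|=O(\varepsilon)$. A failed first pass therefore contributes $O(\varepsilon^2)$.

Extend $H$ to the line with bounded second derivative. For the folded variant, expand $\mathbb EH(Y_i)$ and subtract
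$$
\mathbb E[H(Y_i);Y_i\le0]=2\phi(0)H(0)\,\varepsilon(m_i^+-m_i)\sqrt s+O(\varepsilon^2).
$$
For the signed variant, expand $2\int_{-\varepsilon m_i\sqrt s}^\infty H(\varepsilon m_is+\sqrt s\,t)\phi(t)\,dt$. The terms of order zero cancel because $\bar p=0$. In both cases,
$$
\Pi_sg=\varepsilon\sum_ib_ip_i\Big(m_is\,\mathbb EH'(\sqrt s|W|)+2\phi(0)H(0)(m_i-\iota m_i^+)\sqrt s\Big)+O(\varepsilon^2).
$$
Integrating over the remaining time proves (b). ∎

**Some integrals.** Put $A_0(z)=\int_0^\infty\phi(z+y)H(y)\,dy$ and $H_0=H(0)$. We claim that, integrating over $(0,\infty)$,
$$
\int\chi'=\rho-H_0,\quad\int z\chi''=H_0-\rho,\quad\int A_0=\frac12,\quad\int A_1=\frac{3H_0}4-\frac\rho2,\quad\int A_2=\frac{H_0}4. \tag{10}
$$
The first two follow from $\chi(0)=H_0-\rho$, and the last follows from (9).

For the third, note that $A_0(z)=\mathbb EH(|z+W|)-H(z)$. The reflected walk preserves Lebesgue measure, so the part $\rho+\chi$ of $H$ contributes nothing to the integral. The part $z$ contributes $2\int G=\frac12$, where
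$$
G(z)=\mathbb E(W-z)^+=\phi(z)-z\Phi(-z).
$$

For the fourth, $K$ maps the function $z$ to $z+G$ and fixes $H$. By the symmetry of $K$,
$$
\int_0^LHG=\int_0^L\!\!\int_L^\infty\phi(y-z)\big(yH(z)-zH(y)\big)\,dy\,dz\ \longrightarrow\ \rho\int_0^\infty t^2\phi(t)\,dt=\frac\rho2
$$
as $L\to\infty$. Since $\int H\phi=H_0$, it follows that $\int H(y)\,y\,\Phi(-y)\,dy=H_0-\rho/2$.

By (9), $\int A_1=\int H'\omega$, where
$$
\omega(y)=\phi(0)\int_0^1\frac{s\,\phi_s(y)}{\sqrt{1-s}}\,ds .
$$
We have $\omega(0)=\frac14$. Integrating the first identity of (9) over $z$ shows that $\omega'(y)=-y\Phi(-y)$. Integration by parts gives $\int A_1=-H_0/4+H_0-\rho/2$, as claimed.

### A.4 Time Spent Near the Vertices

A *balanced profile* at $v$ is a function $R(e,z)$, independent of $\varepsilon$, such that
$$
|R|\le Ce^{-cz},\qquad \sum_eb_e\int_0^\infty R(e,z)\,dz=0 .
$$
We regard it as a function on $\Gamma$ that vanishes beyond distance $\delta$ from $v$.

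**Lemma 3.** *(a) $\|Q^nw\|\le C(n+1)^{-1/2}$ for $0\le n\le T/h$.*

*(b) For every balanced profile $R$, $\sum_{n\le T/h}\|Q^nR\|=o(1/\varepsilon)$.*

*Proof.* The chain is never at a vertex after time zero, so it suffices to consider starting points outside $V$.

Let $r$ be the Lamperti distance from $v$. Choose $\delta_1$ so that $\{r\le3\delta_1\}$ lies within distance $\delta/2$ of $v$. We will show that
$$
\mathbb P\big[|r(X_n)-r_0|\le\varepsilon\big]\le Cn^{-1/2}\qquad(0\le r_0\le\delta_1,\ 1\le n\le T/h). \tag{11}
$$
Summing over intervals then gives (a).

**A radial comparison.** Let $\Psi$ be even, bounded and $C^1$, and let $x$ be within distance $\delta$ of $v$. Write $r=r(x)$ and $L=\sup_y|\Psi'(y)|e^{-|y-r|/\varepsilon}$. Up to a negligible term,
$$
|\mathbb E\Psi(r(X_1))-\mathbb E\Psi(r+\varepsilon W)|\le ChL. \tag{12}
$$
To see this, extend $\sigma_e$ past $v$, so that $r$ becomes a signed coordinate on the line. Then $r(\varepsilon Y)=r+\varepsilon W+O(h(1+W^2))$, and $|r(\varepsilon Y)-r|\le C\varepsilon(1+|W|)$. This proves (12) with $r(\varepsilon Y)$ in place of $r(X_1)$.

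It remains to compare these two on $\{Y<0\}$. On every edge, $r(\varepsilon y)=\varepsilon y+O(hy^2)$. Hence $\Psi(r(\varepsilon y))-\Psi(0)$ equals the even function $g(y)=\Psi(\varepsilon y)-\Psi(0)$, up to $O(hLe^{C(z+|y|)})$. Also $|g(y)|\le C\varepsilon Le^{C(z+|y|)}$. By Lemma 2(a) and (8), both $\mathsf Bg$ and $\mathbb E[g(Y);Y<0]$ equal
$$
\mathbb E[g(z+W);z+W<0]+O(hL).
$$
This proves (12).

**Proof of (11).** Take a smooth even cutoff $\vartheta$ with values in $[0,1]$, equal to $1$ on $[0,2\delta_1]$ and to $0$ beyond $3\delta_1$. For real $j\ge1$, set
$$
\Psi_j(y)=\varepsilon\,\vartheta(y)\big(\phi_{jh}(y-r_0)+\phi_{jh}(y+r_0)\big).
$$
The heat kernels and their derivatives are bounded on the support of $\vartheta'$. Hence $\mathbb E\Psi_j(r+\varepsilon W)=\Psi_{j+1}(r)+O(\varepsilon h)$. For $\Psi_j$ we have
$$
L\le C\varepsilon^{-1}j^{-1}e^{-|r-r_0|/(\varepsilon\sqrt j)}+C\varepsilon .
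$$
Regarding $\Psi_j(r(x))$ as a function on $\Gamma$, we obtain from (12)
$$
|Q\Psi_j-\Psi_{j+1}|\le C\varepsilon j^{-1}e^{-|r-r_0|/(\varepsilon\sqrt j)}+C\varepsilon h. \tag{13}
$$

We use (13) twice. First bound the exponential by $1$ and telescope. For $1\le j\le k\le T/h$ we have $\varepsilon\le Ck^{-1/2}$, so
$$
Q^k\Psi_j\le Ck^{-1/2}\big(1+\log(k/j)\big).
$$
If $\varepsilon\sqrt j\le\delta_1$, then $\Psi_j\ge cj^{-1/2}$ on $\{|r-r_0|\le\varepsilon\sqrt j\}$. Therefore
$$
\mathbb P\big[|r(X_k)-r_0|\le\varepsilon\sqrt j\big]\le C(j/k)^{1/4}.
$$
This bound is trivial if $j>k$ or $\varepsilon\sqrt j>\delta_1$, so it holds for all $j\ge1$. Summing over the radii $i\varepsilon\sqrt j$, $i\ge1$, gives
$$
\mathbb Ee^{-|r(X_k)-r_0|/(\varepsilon\sqrt j)}\le C(j/k)^{1/4}.
$$
Now telescope (13) again. Use the last bound with $k=n-j$ when $j\le n/2$, and the bound $1$ otherwise:
$$
Q^n\Psi_1\le Cn^{-1/2}+C\varepsilon\sum_{j\le n}j^{-1}(j/n)^{1/4}+C\varepsilon\le Cn^{-1/2}.
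$$
This proves (11).

**Proof of (b).** Define
$$
Q_*g(e,z)=Kg_e(z)+\int_0^\infty\phi(z+y)\bar g(y)\,dy .
$$
This operator preserves exponential decay. For exponentially decaying $g$, (8) and Lemma 2(a) give $Qg=Q_*g+O(\varepsilon w)$. By (a), for fixed $N$ and $n>N$,
$$
Q^nR=Q^{n-N}Q_*^NR+O_N\big(\varepsilon(n-N)^{-1/2}\big).
$$
Moreover, $\sum_{e}\sum_{i\ge0}\sup_{z\in[i,i+1]}|Q_*g(e,z)|\le C\|g\|_{L^1}$. So (11) yields
$$
\limsup_{\varepsilon\to0}\ \varepsilon\sum_{n\le T/h}\|Q^nR\|\le C\|Q_*^{N-1}R\|_{L^1},
$$
with $C$ independent of $N$.

Write $R=\bar R+(R-\bar R)$. On $\bar R$, the operator $Q_*^N$ convolves the even extension with $\phi_N$. The result tends to $0$ in $L^1$, because $\int\bar R=0$. On $R-\bar R$, the operator acts as $K^N$, and
$$
\|K^Ng\|_{L^1}\le\int|g|\,K^N1\to0,
$$
because the Gaussian walk eventually becomes negative. Letting $N\to\infty$ proves (b). ∎

### A.5 The Corrected Solution

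Let $f\in C_0(\Gamma)$ and $u(t)=S_t^\varepsilon f$. Within distance $\delta$ of each vertex $v$, define
$$
\hat u_e(t,x)=u_e(t,x)+\sigma(v)\,\varepsilon\,u_e'(t,v)\,\chi\Big(\frac{x}{\sigma(v)\varepsilon}\Big),
$$
and put $\hat u=u$ elsewhere. Let $N_i$ be the supremum of $\|\partial_x^ju(s)\|$ over $0\le j\le i$ and $s\in[t,t+h]$.

**Lemma 4.** *Let $t>0$, or let $t\ge0$ if $f\in\mathcal D$. On $\Gamma\setminus V$,*
$$
Q\hat u(t)-\hat u(t+h)=hR_t+O\big(\varepsilon^3(N_3+\varepsilon N_4)(w+\varepsilon)\big),
$$
*where $R_t$ is a linear combination of a fixed finite family of balanced profiles, with coefficients $O(N_1+\varepsilon N_3)$.*

*Proof.* **The unsplit step.** Extend the coefficients of the current edge to the line, with the same regularity. Extend $u$ past each end of the edge by its quadratic Taylor polynomial, and call the result $\tilde u$. Let $y_s=x+\mu(x)s+\sigma(x)B_s$, and let $\mathcal L_x$ be its generator. By Itô's formula,
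$$
\mathbb E\tilde u(t,y_h)-u(t+h,x)=\int_0^h\mathbb E\big[(\mathcal L_x-\mathcal L)\tilde u+(\mathcal L-\partial_t)\tilde u\big](t+h-s,y_s)\,ds .
$$
As a function of $y$, the first integrand is an $O(N_2)$ multiple of $y-x$, plus $O(N_3|y-x|^2)$. Its expectation is $O(hN_3)$.

The second integrand vanishes on the edge, and is $O(N_3d+N_4d^2)$ at distance $d$ outside it. Its expectation is $O(\varepsilon(N_3+\varepsilon N_4)w)$.

Both contributions fit within the stated error. So does the change of the corrector between times $t$ and $t+h$, which is $O(\varepsilon^3N_3w)$.

**The vertex terms.** What remains is negligible unless $x$ is within distance $\delta$ of a vertex $v$. Use the units of A.3, and put $p_e=u_e'(t,v)$ and $q_e=u_e''(t,v)$. The remainder is
$$
\Delta=\varepsilon p_e\big(\mathbb E[\chi(Y);Y>0]-\chi(z)\big)+\mathsf B\hat u-\mathbb E[\tilde u;Y<0].
$$
By (5), $u_e(t,v)=u_*+\rho\varepsilon p_e$ for some constant $u_*$. At scaled position $y$, we therefore have
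$$
\hat u_i=u_*+\varepsilon p_iH(y)+\tfrac h2q_iy^2+O(\varepsilon^3N_3y^3)\quad(y>0),
$$
$$
\tilde u=u_*+\varepsilon p_e(y+\rho)+\tfrac h2q_ey^2\quad(y<0).
$$
The constant $u_*$ cancels in $\Delta$. Applying Lemma 2(a) and (8) to the quadratic and cubic terms gives
$$
\Delta=\varepsilon p_e\big(\mathbb E\tilde\chi(Y)-\chi(z)\big)+\varepsilon\mathsf B(pH)+\tfrac h2(\bar q-q_e)\int_0^\infty\phi(z+y)y^2dy+O(\varepsilon^3N_3w).
$$

Recall that $\phi*\tilde\chi=\chi$ on $[0,\infty)$. Taylor expansion in the mean and standard deviation of $Y$ gives
$$
\mathbb E\tilde\chi(Y)-\chi(z)=\varepsilon\big(m_e\chi'(z)+\sigma_e'z\chi''(z)\big)+O(\varepsilon^2w).
$$
Write $p_e=\bar p+p_e^\circ$. The second condition in (5) gives
$$
\bar p=-\varepsilon\sum_ib_i\theta_ip_i^\circ+O(\varepsilon^2N_1).
$$
Apply Lemma 2(a) to $\bar pH$ and Lemma 2(b) to $p^\circ H$. We obtain $\Delta=hR_t+O(\varepsilon^3N_3w)$, where
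$$
\begin{aligned}
R_t={}&p_e^\circ\big(m_e\chi'+\sigma_e'z\chi''\big)+\sum_ib_ip_i^\circ\big(m_iA_1+(m_i-\iota m_i^+)A_2-\theta_iA_0\big)\\
&+\tfrac12(\bar q-q_e)\int_0^\infty\phi(z+y)y^2dy .
\end{aligned}
$$
This expression is linear in $(p^\circ,q-\bar q)$ and otherwise does not depend on $\varepsilon$ or $t$. By (10),
$$
\sum_eb_e\int_0^\infty R_t\,dz=\sum_eb_ep_e^\circ\Big(\frac{\rho m_e}2-\frac{\iota H_0m_e^+}4+(H_0-\rho)\sigma_e'-\frac{\theta_e}2\Big).
$$
Each bracket vanishes, by (4) and $H_0=1/\sqrt2$. So the profiles are balanced.

Finally, $\mathcal Lu$ satisfies (5). Hence $\frac12q_e+m_ep_e$ is independent of $e$ up to $O(\varepsilon N_3)$, and $|q_e-\bar q|\le C(N_1+\varepsilon N_3)$. ∎

### A.6 Exact Order of Convergence

*Proof of Theorem 3.* **(a)** It suffices to test against $f\in C_0(\Gamma)$ with $\|f\|\le1$. Put $\hat u_0=f$ and $\hat u_j=\hat u(jh)$ for $j\ge1$. On $\Gamma\setminus V$,
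$$
Q^nf-\hat u_n=\sum_{j=0}^{n-1}Q^{n-1-j}(Q\hat u_j-\hat u_{j+1}). \tag{14}
$$
For $j\ge1$, Lemma 4 and (6) give
$$
|Q\hat u_j-\hat u_{j+1}|\le C(\varepsilon j^{-1/2}+j^{-3/2})\,w+C\varepsilon j^{-3/2}.
$$

For $j=0$, we claim the bound $C(w+\varepsilon)$. Extend $f_e$ boundedly to the line. Let $y_h$ be as in Lemma 4, and let $\tilde X$ be the diffusion on the line with the extended coefficients, started at $x$. Then $Qf(x)=\mathbb Ef_e(y_h)+O(w)$. Stopping the bounded martingale $u(h-s,\tilde X_s)$ when $\tilde X$ leaves the edge gives $\hat u_1(x)=\mathbb Ef_e(\tilde X_h)+O(w)$.

In the Lamperti coordinate, both $\tilde X_h$ and $y_h$ are within $O(\varepsilon)$ of $\mathcal N(r(x),h)$ in total variation. For $\tilde X_h$, this follows from Girsanov's theorem and Pinsker's inequality. For $y_h$, write $r(y_h)=r(x)+\varepsilon\psi(W)$. Then $\psi(0)=O(\varepsilon)$, and $\psi'(t)=1+O(\varepsilon(1+|t|))$ lies between positive constants. Hence $\int|\phi(\psi)\psi'-\phi|=O(\varepsilon)$. This proves the claim.

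By Lemma 3(a), the sum (14) is bounded in absolute value by
$$
Cn^{-1/2}+C\varepsilon+C\sum_{j=1}^{n-1}(\varepsilon j^{-1/2}+j^{-3/2})(n-j)^{-1/2}\le Cn^{-1/2}.
$$
Also $\|\hat u_n-P_{nh}f\|\le Cn^{-1/2}$, by (6). This proves (a) outside $V$.

At a vertex $v$, take $n\ge2$ and $g=P_{(n-1)h}f$. Then $Q^nf(v)=Qg(v)+O(n^{-1/2})$. The mean displacement in one step is $O(\varepsilon)$. So by (6), both $Qg(v)$ and $P_hg(v)$ equal $g(v)+O(n^{-1/2})$.

**(b)** First let $f\in\mathcal D$. Then $\hat u(0)=f$, and Lemma 4 applies for all $j\ge0$ with bounded $N_i$. By Lemma 3(a), its error terms contribute $O(\varepsilon^3\sqrt n+\varepsilon^4n)=O(h)$ to (14). By Lemma 3(b), the profiles contribute $h\cdot o(1/\varepsilon)=o(\varepsilon)$.

At a fixed $x\notin V$ the corrector is exponentially small. Hence $Q^nf(x)=S_{nh}^\varepsilon f(x)+o(\varepsilon)$, and Lemma 1 gives (b).

By (a) and (6), the operators $(Q^n-P_{nh})/\varepsilon$ and $D_t$ are uniformly bounded. So (b) extends to $C_0(\Gamma)$ by density.

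**(c)** Let $v$ have degree at least two. Passing to the limit in (5) shows that
$$
(D_tf)_e(v)-\rho\,\sigma(v)(P_tf)_e'(v)
$$
does not depend on $e$.

Suppose that $D_t=0$. Then the derivatives $(P_tf)'_e(v)$ all agree, so by (2) they vanish, for every $f\in C_0(\Gamma)$. The semigroup property and analyticity extend this to all positive times. Taking Laplace transforms shows that every function in the domain of the generator has $g_e'(v)=0$ for all $e$.

This is false. Any slopes with $\sum_eb_eg_e'(v)=0$ occur in the domain, since the second derivatives can be chosen to make $\mathcal Lg$ continuous. Thus $D_t\ne0$, and the lower bound follows from (b). ∎

### A.7 Sampling Error

*Proof of Theorem 4.* We first check that
$$
\|P_tf-\pi(f)\|\le Ce^{-ct}\|f\|. \tag{15}
$$
It is enough to show that $P_2$ contracts oscillations by a factor less than one. Otherwise, there are continuous $f_k$ with $0\le f_k\le1$ and $\operatorname{osc}P_2f_k\to1$. By (6), a subsequence of $P_1f_k$ converges uniformly to some $g$ with $0\le g\le1$. Then $P_1g$ attains both $0$ and $1$. This contradicts the strong maximum principle, which propagates through vertices by Hopf's lemma and the positivity of the $b_{ve}$.

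Let $N=\lceil1/h\rceil$. For $n\ge N$, write $n=n_0+kN$ with $N\le n_0<2N$. Then
$$
Q^n-P_{nh}=(Q^{n_0}-P_{n_0h})P_{kNh}+\sum_{i<k}Q^{n-(i+1)N}(Q^N-P_{Nh})P_{iNh}. \tag{16}
$$
Each difference on the right annihilates constants and has norm $O(\varepsilon)$. By (15), the total is $O(\varepsilon)$. Together with Theorem 3(a), this proves the first assertion.

It follows that $Q^n$ is a strict contraction in total variation when $nh$ is large and $h$ is small. So $\pi_h$ exists and is unique. Letting $n\to\infty$ shows that it is within $C\varepsilon$ of $\pi$.

By invariance and telescoping,
$$
\pi_h(f)-\pi(f)=\sum_{i\ge0}\pi_h\big((Q^N-P_{Nh})P_{iNh}f\big),
$$
and the $i$th term is $O(\varepsilon e^{-ci})$. In that term, replacing $\pi_h$ by $\pi$ and $P_{iNh}f$ by $P_if$ costs $o(\varepsilon)$. Theorem 3 and dominated convergence therefore give
$$
\frac{\pi_h(f)-\pi(f)}\varepsilon\longrightarrow\sum_{i\ge0}\pi(D_1P_if).
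$$

For edgewise $C^2$ functions $\psi$, integration by parts gives
$$
\pi(\mathcal L\psi)=-\sum_v\sum_{e\in\mathcal E(v)}\big(\tfrac12\sigma^2\pi_e\psi_e'+F_e\psi_e\big)(v).
$$
If $\psi$ satisfies (5), this equals $\varepsilon\Lambda(\psi)$, because $\pi_e(v)\propto b_{ve}$ and $\sum_eF_e(v)=0$. Hence
$$
\pi(S_1^\varepsilon f)-\pi(f)=\varepsilon\int_0^1\Lambda(S_s^\varepsilon f)\,ds .
$$
By (6) and dominated convergence, $\pi(D_1f)=\int_0^1\Lambda(P_sf)\,ds$. The limit above is therefore $\int_0^\infty\Lambda(P_sf)\,ds$. This equals $\Lambda(g)$, since $g=\int_0^\infty(P_sf-\pi(f))\,ds$ up to a constant. ∎

### A.8 Every Order with Boundedly Many Splittings

*Proof of Theorem 5.* **Cost.** A round with $k=0$ is always accepted. A rejected round therefore has $k\ge1$ and costs $k+1\le2k$ moves. This gives the bound $2N-1$.

Let $\Sigma$ be the sum of independent $\mathrm{Poisson}(2\eta)$ variables up to the first zero. It dominates the total tested in line 1. By Wald's identity, $\mathbb E\Sigma=2\eta e^{2\eta}$. So the mean number of moves is at most $1+4\eta e^{2\eta}\le1+7\eta$. With $y=1/(4\eta)\ge1$,
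$$
\mathbb Ey^\Sigma=\frac{e^{-2\eta}}{1-e^{-2\eta}(e^{1/2}-1)}<3 .
$$
The cap is thus reached with probability at most $3(4\eta)^N$.

**Accuracy without the cap.** We may assume $\eta^2\ge h$, since otherwise the bound is trivial. Let $B$ be the Brownian motion driving $Z$.

By Girsanov's theorem and Theorem 1, the law of $Z$ tilted by $\exp(\int_0^h\beta\,dB-\frac12\int_0^h\beta^2dt)$ solves the martingale problem of the star diffusion with drift $\beta$ and weights $b_v$. Applying Theorem 1 to $U$ shows that the logarithm of this density is
$$
\Xi=\frac1h\int_0^h\xi(t)\,dt,\qquad\xi(t)=U(Z_h)-U(x)-\kappa\ell_h-\tfrac h2(\beta^2+\beta')(Z_t).
$$
Let $\widehat\Xi$ be the same average with $\xi(t)$ clipped to $[-\eta,\eta]$. Given the path, the acceptance probability is
$$
\mathbb E\Big[\Big(\frac{1+\widehat\Xi/\eta}2\Big)^k\,\Big|\,Z\Big]=e^{\widehat\Xi-\eta}.
$$
So the accepted path has density proportional to $e^{\widehat\Xi}$.

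Let $\mathcal G=\{\sup_{t\le h}|B_t|\le c_0\eta\}$. Skorokhod's formula bounds $\ell_h$ and $\sup_td(Z_t,x)$ by $3\sup_t|B_t|$. Also $h\le\varepsilon\eta$. Hence, for small $c_0$ and $h$, on $\mathcal G$ no clipping occurs and the path does not reach the far end of any edge at $v$.

The complement of $\mathcal G$ has probability at most $Ce^{-c\eta^2/h}$. Since $\beta$ is bounded, the same holds under the tilted law. As $|\widehat\Xi|\le\frac14$,
$$
\mathbb E\big|e^{\widehat\Xi}-e^\Xi\big|\le Ce^{-c\eta^2/h}.
$$
Normalizing $e^{\widehat\Xi}$ at most doubles this error. Finally, the star diffusion and the diffusion on $\Gamma$ agree in law until a far end is reached. This proves the one-step bound.

**Order $p$.** With the stated parameters, $(4\eta)^N=4^Nh^{p+1}$ and $\eta^2/h=h^{-1/(2p+3)}$. The one-step error is therefore $O(h^{p+1})$, and summing over at most $T/h$ steps gives $O(h^p)$. On a compact graph, (15) and (16) with $\widetilde Q$ in place of $Q$ make the bound uniform in $n$. ∎
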